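# Distributed Online Convex Optimization with Adversarial Constraints: A Short Proof of the Regret and Violation Bounds without Mixing Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the distributed online primal–dual composite mirror descent algorithm of Yi, Li, Yang, Xie, Hong, Chai, and Johansson. They proved that over $T$ rounds its network regret is $\mathcal O(T^{\max\{c,1-c\}})$ and its network cumulative constraint violation is $\mathcal O(T^{1-c/2})$, where $c\in(0,1)$. Under Slater's condition the violation drops to $\mathcal O(T^{1-c})$, and if the losses are also strongly convex, both quantities can be made $\mathcal O(\log T)$. We give a short, self-contained proof of all four of their theorems, with the algorithm, assumptions, and parameter ranges unchanged. The original analysis rests on a geometric mixing estimate for time-varying graphs, from which linear and squared consensus errors are bounded separately. We replace all of this by a one-line inequality for the sum of the pairwise distances between agents. The theorems then follow by telescoping this sum and the usual Bregman potential.

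## I. INTRODUCTION

In online convex optimization, a learner commits to a point $x_t$ and only afterwards sees the convex loss $l_t$ of round $t$. Its regret is its total loss minus that of the best constant decision. Projected gradient steps keep the regret at $\mathcal O(\sqrt T)$ [1], and at $\mathcal O(\log T)$ for strongly convex losses [2].

### A. Adversarial Constraints and Slater's Condition

Suppose each round also brings a convex constraint $g_t(x)\le\mathbf 0$, disclosed after the decision. If some point satisfies all the constraints with a uniform margin, which is Slater's condition, then regret and $\|[\sum_t g_t(x_t)]_+\|$ can both be kept at $\mathcal O(\sqrt T)$ [3]. The cumulative violation $\sum_t\|[g_t(x_t)]_+\|$ is harder to control, since slack in one round cannot offset excess in another. Metrics of this type were studied for fixed constraints in [4]. For a single learner, $\mathcal O(\sqrt T)$ regret and $\mathcal O(\sqrt T\log T)$ cumulative violation were later obtained without Slater's condition [5], by an algorithm different from the one considered here.

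### B. Distributed Algorithms and Their Analysis

Networks of learners were treated in [6] for fixed constraints and in [7] for adversarial ones. Yi et al. [8] then showed that Slater's condition lowers the cumulative violation in the distributed setting. Their theorems are the subject of this paper. Subsequent work covers bandit feedback [9], and a model with a fixed graph in which all agents see the global functions [10].

Such analyses must control how far apart the agents are. The standard method unrolls the iteration and uses the geometric convergence of products of mixing matrices; see, e.g., [11, Sec. 2.3]. The proof in [8] takes an estimate of this kind from [7]. It sums the resulting convolution over time, and then squares it and sums again to handle the case without Slater's condition. We know of no simpler published proof of these theorems.

The theorems, however, depend only on the *total* disagreement over all rounds. This total can be bounded without any convergence rate.

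### C. Main Contributions

- Lemma 1 bounds the total disagreement by the total length of the agents' local steps. Its proof uses only the triangle inequality and connectivity, and its coefficient is smaller than the corresponding one in [8] by a factor of order $n$, the number of agents.
- Lemma 2 is a single per-round inequality covering all scenarios. We turn squared violations into violations *before* comparing different agents, so no squared consensus error arises.
- Theorems 1–4, which are Theorems 1–4 of [8], follow from these two lemmas. No external result is invoked.

The potential in Lemma 1 comes from load balancing. Dinitz, Fineman, Gilbert, and Newport [12] used it, together with a path argument, for scalar loads averaged along a matching; see also [13, Lemma 7]. We extend their inequality to vectors and arbitrary doubly stochastic matrices, and allow perturbations and graphs that are connected only over time windows. Related ideas are the variance potential of [14] and the summation of edge lengths over all time in Chazelle's $s$-energy [15]. Lemma 2 condenses the composite mirror descent calculation of [8], [16]. The idea of using the Slater point as a comparator in that calculation belongs to [8]. TABLE I compares the two proofs.

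**TABLE I: Ingredients of the two proofs.**

| Ingredient | Proof in [8] | This paper |
|---|---|---|
| Geometric mixing estimate | Needed, proof referred to [7] | Not needed |
| Total consensus error | Summation of a convolution | One telescoping sum |
| Total squared consensus error | Separate estimate | Not needed |
| Squared step lengths | Carried through both bounds | Not carried |
| Passage from local to network violation | Once for norms, once for squares | Once |

**Outline**: Sections II and III recall the problem and the algorithm. Section IV states the bounds, Section V concludes, and the Appendix contains all proofs.

**Notations**: We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. Vector inequalities and the positive part $[\cdot]_+$ are taken coordinatewise. The all-zero and all-one vectors are $\mathbf 0$ and $\mathbf 1$. Sums over agents run over $[n]$. Constants in $\mathcal O(\cdot)$ do not depend on $T\ge2$.

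## II. PROBLEM FORMULATION

We use the model of [8]. In round $t$, agent $i\in[n]$ picks $x_{i,t}\in\mathbb X\subseteq\mathbb R^p$. It then privately learns a loss $l_{i,t}=f_{i,t}+r_t:\mathbb R^p\to\mathbb R$, whose part $r_t$ is shared by all agents, and a constraint function $g_{i,t}:\mathbb R^p\to\mathbb R^{m_i}$. Let $l_t=\frac1n\sum_i l_{i,t}$, and let $g_t$ stack $g_{1,t},\dots,g_{n,t}$. The set
$$\mathcal X_T=\{x\in\mathbb X:\ g_t(x)\le\mathbf 0\ \text{for all }t\in[T]\}$$
is assumed nonempty for all $T$. The network regret and network cumulative constraint violation are
$$\operatorname{Net-Reg}(T)=\frac1n\sum_i\sum_{t=1}^T l_t(x_{i,t})-\inf_{y\in\mathcal X_T}\sum_{t=1}^T l_t(y),$$
$$\operatorname{Net-CCV}(T)=\frac1n\sum_i\sum_{t=1}^T\|[g_t(x_{i,t})]_+\|.$$

### A. Communication Graphs

Messages in round $t$ travel along a directed graph $([n],\mathcal E_t)$. The weight $[W_t]_{ij}$ that agent $i$ gives to agent $j$ is positive when $(j,i)\in\mathcal E_t$ or $j=i$, and zero otherwise.

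### B. Bregman Divergence

Fix a differentiable function $\psi$ that is $\sigma$-strongly convex on $\mathbb X$, with $\sigma>0$. For $x,y\in\mathbb X$,
$$\mathcal D_\psi(x,y):=\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle\ge\frac\sigma2\|x-y\|^2.\tag{1}$$

### C. Assumptions

The assumptions are those of [8], in the same order. Each is required for all $i\in[n]$, $t\ge1$, and $x,y\in\mathbb X$, and the constants in them are positive.

**Assumption 1.** $\mathbb X$ is a closed convex set, and $f_{i,t}$, $r_t$, and the coordinates of $g_{i,t}$ are convex.

**Assumption 2.** $|l_{i,t}(x)-l_{i,t}(y)|\le F$.

**Assumption 3.** The subgradient $\nabla l_{i,t}(x)=\nabla f_{i,t}(x)+\nabla r_t(x)$ has norm at most $G_1$. The matrix $\nabla g_{i,t}(x)$, whose rows are subgradients of the coordinates of $g_{i,t}$, has norm at most $G_2$.

**Assumption 4.** $W_t$ is doubly stochastic, its positive entries are at least $w$, and $([n],\mathcal E_t\cup\dots\cup\mathcal E_{t+B-1})$ is strongly connected.

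**Assumption 5.** $\mathcal D_\psi(x,\cdot)$ is convex on $\mathbb X$.

**Assumption 6.** $\mathcal D_\psi(x,y)\le K$.

**Assumption 7** (Slater's condition). A fixed point $x_s\in\mathbb X$ satisfies $g_t(x_s)\le-\epsilon_s\mathbf 1$.

**Assumption 8** (Strong convexity). $f_{i,t}(y)\ge f_{i,t}(x)+\langle\nabla f_{i,t}(x),y-x\rangle+\mu\mathcal D_\psi(y,x)$.

When Assumption 8 is not imposed we set $\mu=0$, so that its inequality still holds.

The map $a\mapsto\|[a]_+\|$ is coordinatewise nondecreasing and $1$-Lipschitz. Under Assumptions 1 and 3, the subgradient inequalities at $x$ therefore give
$$l_{i,t}(x)\le l_{i,t}(y)+G_1\|x-y\|,\qquad \|[g_{i,t}(x)]_+\|\le\|[g_{i,t}(y)]_+\|+G_2\|x-y\|.\tag{2}$$

## III. ALGORITHM DESCRIPTION

**Algorithm 1** (Distributed online primal–dual composite mirror descent [8]).

*Input*: nonincreasing stepsizes $\alpha_t>0$, a constant $\gamma_0\in(0,\sigma/(4G_2^2)]$, and starting points $z_{i,1}\in\mathbb X$. Put $\gamma_t=\gamma_0/\alpha_t$.

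In round $t=1,2,\dots$, agent $i$ plays
$$x_{i,t}=\sum_j[W_t]_{ij}z_{j,t},\tag{3}$$
receives its feedback, and computes
$$\begin{aligned}
q_{i,t+1}&=\gamma_t[g_{i,t}(x_{i,t})]_+,\\
\omega_{i,t+1}&=\nabla f_{i,t}(x_{i,t})+\nabla g_{i,t}(x_{i,t})^\top q_{i,t+1},\\
z_{i,t+1}&=\operatorname*{arg\,min}_{u\in\mathbb X}\{\alpha_t\langle u,\omega_{i,t+1}\rangle+\alpha_tr_t(u)+\mathcal D_\psi(u,x_{i,t})\}.
\end{aligned}\tag{4}$$

The choice of $\gamma_t$ and the range of $\gamma_0$ are those of all four theorems in [8]. Every iterate lies in $\mathbb X$ because $\mathbb X$ is convex.

## IV. PERFORMANCE ANALYSIS

### A. Preliminary Results

Define the disagreement, the mean step length, and a network constant by
$$d_t=\max_{i,j}\|x_{i,t}-x_{j,t}\|,\qquad e_t=\frac1n\sum_i\|z_{i,t+1}-x_{i,t}\|,\qquad N=\frac{n^2B}{w}.$$
The first lemma concerns the averaging step alone.

**Lemma 1.** *Let Assumption 4 hold, let $z_{i,t}\in\mathbb R^p$ be arbitrary, and define $x_{i,t}$ by (3). Then, for every $T$,*
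$$\sum_{t=1}^Td_t\le N\Big(d_1+2\sum_{t=1}^Te_t\Big).\tag{5}$$

*Proof.* See Appendix A.

The coefficient of $\sum_te_t$ in (5) is $2n^2B/w$. In [8, (18c)], which bounds the mean pairwise distance rather than the largest, it is at least $8n^3B/w$.

The second lemma involves the mean local regret, the mean local violation, and the Bregman potential:
$$\rho_t(y)=\frac1n\sum_i\big(l_{i,t}(x_{i,t})-l_{i,t}(y)\big),\quad v_t=\frac1n\sum_i\|[g_{i,t}(x_{i,t})]_+\|,\quad V_t(y)=\frac1n\sum_i\mathcal D_\psi(y,x_{i,t}).$$

**Lemma 2.** *Run Algorithm 1 under Assumptions 1–5. If $y\in\mathbb X$ and $\epsilon\ge0$ satisfy $g_t(y)\le-\epsilon\mathbf 1$, then*
$$e_t\le\frac{G_1\alpha_t+\gamma_0G_2v_t}{\sigma},\tag{6a}$$
$$\alpha_t\rho_t(y)+\gamma_0\Big(\epsilon v_t+\frac{v_t^2}{2}\Big)\le(1-\mu\alpha_t)V_t(y)-V_{t+1}(y)+\frac{2G_1^2}{\sigma}\alpha_t^2.\tag{6b}$$

*Proof.* See Appendix B.

By (5) and (6a), the total disagreement is controlled by $\sum_t\alpha_t$ and $\sum_tv_t$. In the regret bound, the term $v_t^2$ of (6b) absorbs the second sum. In the violation bound, summing (6b) controls $\sum_tv_t$, either through the quadratic term or, when $\epsilon>0$, through the linear term. This gives the following estimates for general stepsizes.

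**Lemma 3.** *Run Algorithm 1 under Assumptions 1–5. Let $y\in\mathbb X$ and $\epsilon\ge0$ satisfy $g_t(y)\le-\epsilon\mathbf 1$ for all $t\in[T]$. Then, for every agent $i$,*
$$\sum_{t=1}^T\big(l_t(x_{i,t})-l_t(y)\big)\le NG_1d_1+\frac{(N+2)^2G_1^2}{2\sigma}A_T+P_T(y),\tag{7a}$$
$$\sum_{t=1}^T\|[g_t(x_{i,t})]_+\|\le nNG_2\Big(d_1+\frac{2G_1}{\sigma}A_T\Big)+\frac{n(N+2)}2\min\Big\{\sqrt{2TQ_T(y)},\frac{Q_T(y)}{\epsilon}\Big\},\tag{7b}$$
*where the second entry of the minimum is omitted if $\epsilon=0$, and, with $1/\alpha_0:=0$,*
$$A_T=\sum_{t=1}^T\alpha_t,\qquad P_T(y)=\sum_{t=1}^T\Big(\frac1{\alpha_t}-\frac1{\alpha_{t-1}}-\mu\Big)V_t(y),$$
$$Q_T(y)=\frac{(1-\mu\alpha_1)V_1(y)+(F+2G_1^2\alpha_1/\sigma)A_T}{\gamma_0}.$$

*Proof.* See Appendix C.

It remains to evaluate $A_T$, $P_T$, and $Q_T$. Since Lemma 3 holds for each agent, so do the rates below.

### B. Convex Scenario

**Theorem 1.** *Let Assumptions 1–6 hold, and run Algorithm 1 with $\alpha_t=t^{-c}$, where $c\in(0,1)$. Then*
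$$\operatorname{Net-Reg}(T)=\mathcal O(T^{\max\{c,1-c\}}),\qquad\operatorname{Net-CCV}(T)=\mathcal O(T^{1-c/2}).$$

*Proof.* See Appendix D.

### C. Slater's Condition Scenario

The central result of [8] comes from the second entry of the minimum in (7b).

**Theorem 2.** *Let Assumptions 1–7 hold, and run Algorithm 1 with $\alpha_t=t^{-c}$, where $c\in(0,1)$. Then*
$$\operatorname{Net-Reg}(T)=\mathcal O(T^{\max\{c,1-c\}}),\qquad\operatorname{Net-CCV}(T)=\mathcal O(T^{1-c}).$$

*Proof.* See Appendix D.

### D. Strongly Convex Scenario

Strong convexity keeps $P_T$ bounded above even when the stepsizes do not use $\mu$.

**Theorem 3.** *Let Assumptions 1–6 and 8 hold, and run Algorithm 1 with $\alpha_t=t^{-c}$, where $c\in(0,1)$. Then*
$$\operatorname{Net-Reg}(T)=\mathcal O(T^{1-c}),\qquad\operatorname{Net-CCV}(T)=\mathcal O(T^{1-c/2}).$$
*With Assumption 7 in addition, $\operatorname{Net-CCV}(T)=\mathcal O(T^{1-c})$.*

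*Proof.* See Appendix D.

When $\mu$ is known, the stepsizes of [2] make $P_T$ vanish.

**Theorem 4.** *Let Assumptions 1–5 and 8 hold, and run Algorithm 1 with $\alpha_t=1/(\mu t)$. Then*
$$\operatorname{Net-Reg}(T)=\mathcal O(\log T),\qquad\operatorname{Net-CCV}(T)=\mathcal O(\sqrt{T\log T}).$$
*With Assumption 7 in addition, $\operatorname{Net-CCV}(T)=\mathcal O(\log T)$.*

*Proof.* See Appendix D.

## V. CONCLUSION

We derived the four theorems of [8] from two potentials. The sum of pairwise distances controls disagreement, and the Bregman potential controls local regret and violation. The argument bypasses the intermediate estimates of [8] on per-round disagreement and squared network violation, and does not reprove them. Because Lemma 1 places no condition on the local steps, it is also available for other consensus-based methods whose analysis needs only the total disagreement.

## APPENDIX

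### A. Proof of Lemma 1

For a tuple $\mathbf u=(u_1,\dots,u_n)$ of points, let $\Gamma(\mathbf u)=\sum_{i,k}\|u_i-u_k\|$.

**(i)** If $W$ is doubly stochastic and $x_i=\sum_jW_{ij}z_j$, then
$$\Gamma(\mathbf z)=\sum_{i,k,j,j'}W_{ij}W_{kj'}\|z_j-z_{j'}\|\ \ge\ \sum_{i,k,j}W_{ij}\|z_j-x_k\|\ \ge\ \Gamma(\mathbf x)+\sum_{i,j}W_{ij}\|z_j-x_i\|.\tag{8}$$
The equality holds because the columns of $W$ sum to one. The first inequality is convexity of the norm, applied to the average over $j'$. The second applies convexity to the average over $j$ when $k\ne i$, and keeps the terms with $k=i$ as they are.

**(ii)** Form an undirected graph on the pairs $(i,t)$. Whenever $[W_{t+1}]_{ij}>0$, join $(j,t)$ to $(i,t+1)$ by an edge of length $\|x_{j,t}-x_{i,t+1}\|$. Let $L_t$ be the total length of the edges between times $t$ and $t+1$.

Write $\mathbf x_t=(x_{i,t})_i$ and $\mathbf z_t=(z_{i,t})_i$. Each point occurs in $2(n-1)$ off-diagonal terms of $\Gamma$, so $\Gamma(\mathbf z_{t+1})\le\Gamma(\mathbf x_t)+2(n-1)ne_t$. Together with (8), this gives
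$$\begin{aligned}
wL_t&\le\sum_{i,j}[W_{t+1}]_{ij}\big(\|x_{j,t}-z_{j,t+1}\|+\|z_{j,t+1}-x_{i,t+1}\|\big)\\
&\le ne_t+\Gamma(\mathbf z_{t+1})-\Gamma(\mathbf x_{t+1})\\
&\le\Gamma(\mathbf x_t)-\Gamma(\mathbf x_{t+1})+2n^2e_t.
\end{aligned}\tag{9}$$

**(iii)** The part of the graph between times $t$ and $t+B$ is connected. Indeed, the positive diagonal entries link all copies of one agent, and the edges coming from $\mathcal E_{t+1},\dots,\mathcal E_{t+B}$ link the agents to one another. The triangle inequality along a simple path from $(i,t)$ to $(j,t)$ gives
$$d_t\le L_t+\dots+L_{t+B-1}.$$

Successively resetting $z_{i,t+1}:=x_{i,t}$ for $t>T$ changes neither side of (5), so we may assume $e_t=0$ for $t>T$. Summing (9) and using $\Gamma\ge0$, we obtain
$$\sum_{t=1}^Td_t\le B\sum_{t\ge1}L_t\le\frac Bw\Big(\Gamma(\mathbf x_1)+2n^2\sum_{t=1}^Te_t\Big).$$
Since $\Gamma(\mathbf x_1)\le n^2d_1$, (5) follows. ∎

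### B. Proof of Lemma 2

Fix $i$ and $t$, and write $x=x_{i,t}$, $z=z_{i,t+1}$, and $a=[g_{i,t}(x)]_+$. By (4), $z$ minimizes $h+\mathcal D_\psi(\cdot,x)$ over $\mathbb X$, where
$$h(u)=\alpha_t\langle\nabla f_{i,t}(x),u\rangle+\alpha_tr_t(u)+\gamma_0a^\top\nabla g_{i,t}(x)u.$$
For $u\in\mathbb X$, the one-sided derivative of this objective at $z$ in the direction $u-z$ is nonnegative. That of the convex function $h$ is at most $h(u)-h(z)$. This yields the usual three-point inequality
$$h(z)-h(u)\le\langle\nabla\psi(z)-\nabla\psi(x),u-z\rangle=\mathcal D_\psi(u,x)-\mathcal D_\psi(u,z)-\mathcal D_\psi(z,x).\tag{10}$$

**(i)** By Assumption 3, $h$ has a subgradient at $x$ of norm at most $\beta:=G_1\alpha_t+\gamma_0G_2\|a\|$. Taking $u=x$ in (10) and using (1),
$$\sigma\|z-x\|^2\le h(x)-h(z)\le\beta\|z-x\|.$$
Hence $\|z-x\|\le\beta/\sigma$, and averaging over $i$ gives (6a). It also follows that $h(x)-h(z)\le\beta^2/\sigma$.

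**(ii)** Add the last inequality to (10) with $u=y$, and drop the term $-\mathcal D_\psi(z,x)$. Since $\beta^2\le2G_1^2\alpha_t^2+2\gamma_0^2G_2^2\|a\|^2$ and $\gamma_0G_2^2\le\sigma/4$,
$$h(x)-h(y)\le\mathcal D_\psi(y,x)-\mathcal D_\psi(y,z)+\frac{2G_1^2}\sigma\alpha_t^2+\frac{\gamma_0}2\|a\|^2.\tag{11}$$
For a lower bound, convexity of $g_{i,t}$ and $a\ge\mathbf 0$ give
$$a^\top\nabla g_{i,t}(x)(x-y)\ge a^\top g_{i,t}(x)-a^\top g_{i,t}(y)\ge\|a\|^2+\epsilon\,a^\top\mathbf 1\ge\|a\|^2+\epsilon\|a\|.$$
With the inequality of Assumption 8, this shows
$$h(x)-h(y)\ge\alpha_t\big(l_{i,t}(x)-l_{i,t}(y)+\mu\mathcal D_\psi(y,x)\big)+\gamma_0\big(\|a\|^2+\epsilon\|a\|\big).\tag{12}$$
Compare (11) with (12) and average over $i$. The average of $\|a\|^2$ is at least $v_t^2$, and Assumptions 4 and 5 give
$$V_{t+1}(y)\le\frac1n\sum_{i,j}[W_{t+1}]_{ij}\mathcal D_\psi(y,z_{j,t+1})=\frac1n\sum_j\mathcal D_\psi(y,z_{j,t+1}).$$
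This proves (6b). ∎

### C. Proof of Lemma 3

Apply (2) to the functions of each agent $j$ at the points $x_{i,t}$ and $x_{j,t}$, and sum over $j$:
$$l_t(x_{i,t})-l_t(y)\le\rho_t(y)+G_1d_t,\qquad\|[g_t(x_{i,t})]_+\|\le n(v_t+G_2d_t).\tag{13}$$

**(i)** By (13) and (5), the left side of (7a) is at most $NG_1d_1+\sum_{t=1}^T(\rho_t(y)+2NG_1e_t)$. By (6a), Young's inequality, and $\gamma_0G_2^2\le\sigma/4$,
$$2NG_1e_t\le\frac{2NG_1^2}\sigma\alpha_t+\gamma_0\frac{2NG_1G_2}\sigma v_t\le\frac{(4N+N^2)G_1^2}{2\sigma}\alpha_t+\frac{\gamma_0v_t^2}{2\alpha_t}.$$
Add (6b) divided by $\alpha_t$, dropping its nonnegative term in $\epsilon v_t$. The terms in $v_t^2$ cancel, leaving
$$\rho_t(y)+2NG_1e_t\le\Big(\frac1{\alpha_t}-\mu\Big)V_t(y)-\frac{V_{t+1}(y)}{\alpha_t}+\frac{(N+2)^2G_1^2}{2\sigma}\alpha_t.$$
Summing over $t\in[T]$ and using $V_{T+1}(y)\ge0$ gives (7a).

**(ii)** Let $S=\sum_{t=1}^Tv_t$. By (13), (5), (6a), and $\gamma_0G_2^2\le\sigma/4$, the left side of (7b) is at most
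$$nNG_2\Big(d_1+\frac{2G_1}\sigma A_T\Big)+\frac{n(N+2)}2S.$$
Now sum (6b) over $t\in[T]$. Using $\rho_t(y)\ge-F$, $\alpha_t\le\alpha_1$, $V_t(y)\ge0$, and $\sum_{t=1}^Tv_t^2\ge S^2/T$, we get
$$\epsilon S+\frac{S^2}{2T}\le Q_T(y).$$
Both terms on the left are nonnegative, so each is at most $Q_T(y)$. This proves (7b). ∎

### D. Proofs of Theorems 1–4

We average Lemma 3 over $i$. For the violation bounds under Assumption 7, take $(y,\epsilon)=(x_s,\epsilon_s)$. For all other bounds, take $\epsilon=0$ and an arbitrary $y\in\mathcal X_T$. The estimates below are uniform in $y$.

**(i) Theorems 1 and 2.** Here $\mu=0$ and $0\le V_t(y)\le K$. Hence
$$A_T\le\frac{T^{1-c}}{1-c},\qquad P_T(y)\le KT^c,\qquad Q_T(y)\le\frac{K+(F+2G_1^2/\sigma)A_T}{\gamma_0}=\mathcal O(T^{1-c}).$$
Then (7a) gives the regret bound. The two entries of the minimum in (7b) give $\mathcal O(T^{1-c/2})$ and $\mathcal O(T^{1-c})$, respectively.

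**(ii) Theorem 3.** The violation bounds are those of Theorems 1 and 2. For $t\ge t_0:=\lceil\mu^{-1/(1-c)}\rceil$ we have $t^c-(t-1)^c\le t^{c-1}\le\mu$, so these terms of $P_T(y)$ are nonpositive. Thus $P_T(y)\le Kt_0^c$, and (7a) gives regret $\mathcal O(T^{1-c})$.

**(iii) Theorem 4.** Here $A_T\le(1+\log T)/\mu$ and $P_T(y)=0$. Since $1-\mu\alpha_1=0$, we also have $Q_T(y)=\mathcal O(\log T)$ without Assumption 6. All three bounds follow from (7a) and (7b). ∎
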